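# When Does Efficient Policy Learning Find the Oracle's Policy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy learning by double machine learning has the same regret guarantee as an oracle who knows the propensity score and the outcome regressions. We ask whether it also treats the same people. Suppose that the policy class has Vapnik–Chervonenkis dimension $O(n^\beta)$, and that the regressions and propensities are estimated with mean-squared errors $o(n^{-\zeta_\mu})$ and $o(n^{-\zeta_e})$. We show that the learned and oracle policies agree on all but a vanishing fraction of the population whenever $\beta\le\min\{\zeta_\mu/2,\ \zeta_e/2,\ \zeta_\mu+\zeta_e-1\}$. No margin condition is needed, and the optimal policy need not be unique. Beyond this threshold, no learner can guarantee agreement under the same assumptions. In particular, the customary $n^{-1/4}$ rates do not suffice for any polynomially growing dimension. With uniform error bounds and log-concave noise, the exact threshold for double machine learning becomes $\min\{\zeta_\mu,\ \zeta_e/2,\ 2(\zeta_\mu+\zeta_e-1)\}$, so the two nuisance components no longer play symmetric roles.

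**Keywords:** double machine learning, empirical welfare maximization, log-concavity, oracle property, structure-agnostic lower bounds.

## 1 Introduction

Two analysts receive the same observational data and the same class of admissible treatment rules. They estimate the nuisance components with different machine learning methods, both accurate enough for semiparametric efficiency, and each maximizes a doubly robust estimate of welfare. Athey and Wager (2017) show that both will have small regret. An applicant to the program may care about something else: whether her admission depends on which analyst was hired. This paper determines when it can.

**The disagreement criterion.** We observe $n$ independent and identically distributed triples $(X_i,Y_i,W_i)$, where the treatment $W_i\in\{\pm1\}$ is unconfounded given $X_i$. Write
$$\mu_w(x)=\mathbb E[Y\mid X=x,W=w],\qquad e_w(x)=\mathbb P[W=w\mid X=x],\qquad \tau=\mu_{+1}-\mu_{-1}.$$
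A policy $\pi:\mathcal X\to\{\pm1\}$ has value $Q(\pi)=\mathbb E[\pi(X)\tau(X)]$. Given a class $\Pi$, an oracle who knows $\mu_w$ and $e_w$ maximizes the sum of efficient scores:
$$\tilde\pi\in\operatorname*{argmax}_{\pi\in\Pi}S(\pi),\qquad S(\pi)=\sum_{i=1}^n\Gamma_i\pi(X_i),\qquad \Gamma_i=\tau(X_i)+a_i\varepsilon_i, \tag{1}$$
where $a_i=W_i/e_{W_i}(X_i)$ and $\varepsilon_i=Y_i-\mu_{W_i}(X_i)$. The double machine learning policy $\hat\pi$ solves the same problem with cross-fitted estimates in place of $\mu_w$ and $e_w$. We compare policies by the share of the population that they treat differently,
$$H(\pi,\pi')=\mathbb P_X[\pi(X)\ne\pi'(X)].$$
If each analyst's policy is close to $\tilde\pi$ in this distance, then the choice of nuisance estimator, and of cross-fitting folds, affects almost nobody.

**Coupling of values.** Following Manski (2004) and Kitagawa and Tetenov (2018), policy learning has mostly been judged by regret. Lemma 4 of Athey and Wager (2017) shows that feasible and oracle value estimates differ by $o_P(n^{-1/2})$ uniformly over classes of polynomially growing dimension. Couplings of this type also underlie Athey and Wager (2021) and Zhou, Athey and Wager (2023). They say nothing directly about maximizers. The usual route from objectives to maximizers is curvature, as in the strongly convex setting of Foster and Syrgkanis (2023), but curvature is absent when treatment effects are weak.

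The closest earlier result is that of Caponnetto and Rakhlin (2006). For a fixed bounded Donsker class and a fixed distribution, they show that the $o(n^{-1/2})$-almost-minimizers of empirical risk have vanishing diameter. With the above coupling, this essentially settles our question for a fixed problem with bounded scores. Kur, Putterman and Rakhlin (2023) treat larger classes under convexity and squared loss. Belloni, Fang and Shen (2024) and Ota (2026) study near-ties in Gaussian processes, and the former also approximate the law of an empirical maximizer. Barnhard, Opocher and Singh (2026) consider the stability of welfare when one observation is replaced. We know of no result on the nuisance accuracy needed to recover the oracle's assignments over a growing class.

**Coupling of decisions.** Suppose that $\mathrm{VC}(\Pi)=O(n^\beta)$ with $\beta<1/2$, and that the squared nuisance errors are $o(n^{-\zeta_\mu})$ and $o(n^{-\zeta_e})$. The table compares the known conditions for matching the oracle's values with the conditions we find for matching its policy.

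| Goal | Regression | Propensity | Product |
|---|---|---|---|
| Same values (Athey and Wager, 2017) | $\zeta_\mu\ge\beta$ | $\zeta_e\ge\beta$ | $\zeta_\mu+\zeta_e\ge1$ |
| Same policy, mean-squared errors | $\zeta_\mu\ge2\beta$ | $\zeta_e\ge2\beta$ | $\zeta_\mu+\zeta_e\ge1+\beta$ |
| Same policy, uniform errors and log-concave noise | $\zeta_\mu\ge\beta$ | $\zeta_e\ge2\beta$ | $\zeta_\mu+\zeta_e\ge1+\beta/2$ |

Each of the last two rows is necessary and sufficient for double machine learning to agree with the oracle in the worst case. Five of these six conditions are necessary for every learner. The exception is the propensity condition in the last row, which we show to be necessary only for double machine learning.

Section 2 states the upper bounds and Section 3 develops them. Section 4 gives the lower bounds. The remaining proofs are in Section 6.

## 2 From Matching Values to Matching Decisions

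The distribution and the class may both change with $n$. We assume $\mathrm{VC}(\Pi)\le d$ with $1\le d\le n$, and take $\Pi$ countable to avoid measurability issues. Ties may be broken arbitrarily. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 2.1 Double Machine Learning

Split the sample into a fixed number $K$ of folds, independently of the data. For each fold, fit $\hat\mu_w$ and $\hat e_w$ on the other folds (Chernozhukov et al., 2018), and give its units the scores
$$\hat\Gamma_i=\hat\mu_{+1}(X_i)-\hat\mu_{-1}(X_i)+W_i\,\frac{Y_i-\hat\mu_{W_i}(X_i)}{\hat e_{W_i}(X_i)}.$$
Then $\hat\pi$ maximizes $\sum_i\hat\Gamma_i\pi(X_i)$ over $\Pi$. We describe nuisance accuracy by deterministic sequences
$$r_\mu=o(n^{-\zeta_\mu/2}),\qquad r_e=o(n^{-\zeta_e/2}),\qquad 0<\zeta_\mu,\zeta_e<1,\qquad \zeta_\mu+\zeta_e\ge1. \tag{2}$$

**Assumption 1** (Regularity). For a fixed $\eta>0$, we have $e_w\ge\eta$, $|\tau|\le1/\eta$, $\mathbb E[\varepsilon^2\mid X,W]\ge\eta$ and $\mathbb E[\varepsilon^4\mid X,W]\le1/\eta$.

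**Assumption 2** (Mean-squared accuracy). In each fold, $\hat\mu_w$ and $\hat e_w$ are uniformly consistent in probability, and
$$\mathbb E\|\hat\mu_w-\mu_w\|_{L_2(P_X)}^2\le r_\mu^2,\qquad \mathbb E\|1/\hat e_w-1/e_w\|_{L_2(P_X)}^2\le r_e^2.$$

**Assumption 3** (Uniform accuracy and log-concave noise). With probability tending to one, $\|\hat\mu_w-\mu_w\|_\infty\le r_\mu$ and $\|1/\hat e_w-1/e_w\|_\infty\le r_e$ in each fold. Given $(X,W)$, the noise $\varepsilon$ has a log-concave density whose Fisher information for location is at most $1/\eta$.

Assumption 2 is the condition that Athey and Wager (2017) place on the nuisance estimates. Assumption 3 is an alternative to it, and allows heteroskedastic Gaussian, logistic or Laplace noise.

### 2.2 Main Results

**Theorem 1.** *Under Assumptions 1 and 2,*
$$H(\hat\pi,\tilde\pi)=O_P\Big(d\,(r_\mu+r_e)+\sqrt{nd}\;r_\mu r_e+\sqrt{d/n}\Big).$$
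*In particular, $H(\hat\pi,\tilde\pi)\to_p0$ if $d=O(n^\beta)$ with*
$$\beta\le\beta_2:=\min\{\zeta_\mu/2,\ \zeta_e/2,\ \zeta_\mu+\zeta_e-1\}.$$

**Theorem 2.** *Under Assumptions 1 and 3,*
$$H(\hat\pi,\tilde\pi)=O_P\Big(d\,(r_\mu^2+r_e)+n\sqrt d\;r_\mu^2r_e^2+\frac{r_\mu d^{3/2}\log n}{\sqrt n}+\sqrt{d/n}\Big).$$
*In particular, $H(\hat\pi,\tilde\pi)\to_p0$ if $d=O(n^\beta)$ with*
$$\beta\le\beta_\infty:=\min\{\zeta_\mu,\ \zeta_e/2,\ 2(\zeta_\mu+\zeta_e-1)\}.$$

In a randomized trial we may take $r_e=0$. Theorem 2 then gives agreement whenever $\beta\le\zeta_\mu$ and $\beta<1/2$, which covers the whole range of dimensions in the regret bound of Athey and Wager (2017).

### 2.3 A Simple Illustration

A heuristic calculation explains the exponents. Among $e^d$ unrelated policies of equal value, the largest score sum is of order $\sqrt{nd}$, and it leads the runner-up by only about $\sqrt{n/d}$. The uniform coupling controls the sums to within $o_P(\sqrt n)$, which is much larger than this lead.

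A bias of size $n\,r_\mu r_e$ can therefore change the winner once $r_\mu r_e\gg(nd)^{-1/2}$. Errors that cause no bias can do so too. Changing the score variance on a subpopulation by a factor $1+u$ moves competing maxima by about $u\sqrt{nd}$, which matters once $u\gg1/d$.

An evenly spread propensity error typically gives $u\asymp r_e$. An evenly spread regression error gives only $u\asymp r_\mu^2$, because the efficient score minimizes variance over regression adjustments. Efficiency is thus the source of the asymmetry in Theorem 2.

## 3 Theoretical Development

Both proofs go through the shortfall of the learned policy on the oracle's objective. We repeatedly use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). For independent and identically distributed pairs $(X_i,\xi_i)$,
$$\mathbb E\sup_{\pi\in\Pi}\Big|\sum_{i=1}^n\big(\xi_i\pi(X_i)-\mathbb E[\xi\pi(X)]\big)\Big|\le C\sqrt{nd\,\mathbb E\xi^2}. \tag{3}$$

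### 3.1 Shortfall and Disagreement

Our first tool is a quantitative form, for weighted objectives, of the phenomenon found by Caponnetto and Rakhlin (2006).

**Lemma 3.** *Under Assumption 1, let $\check\pi\in\Pi$ be any data-dependent policy, and let $T=S(\tilde\pi)-S(\check\pi)$. Then*
$$\Big(\mathbb E\sqrt{H(\check\pi,\tilde\pi)}\Big)^2\le C\,(1+\mathbb ET)\sqrt{d/n}.$$

### 3.2 Coupling under Mean-Squared Accuracy

Within each fold, set
$$\delta_w=\hat\mu_w-\mu_w,\qquad \theta_w=e_w/\hat e_w-1,\qquad \bar\delta=e_{-1}\delta_{+1}+e_{+1}\delta_{-1}.$$
Checking the two values of $W_i$ gives
$$\hat\Gamma_i-\Gamma_i=-a_i\bar\delta(X_i)+a_i\theta_{W_i}(X_i)\,\varepsilon_i-a_i\theta_{W_i}(X_i)\,\delta_{W_i}(X_i). \tag{4}$$
We call these the regression, propensity and product terms. Let $\Xi(\pi)=\sum_i(\hat\Gamma_i-\Gamma_i)\pi(X_i)$. Since $\hat\pi$ maximizes $S+\Xi$, its shortfall satisfies
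$$T\le\Xi(\hat\pi)-\Xi(\tilde\pi). \tag{5}$$

*Proof of Theorem 1.* Replace a fold's estimates by the truth whenever one of them has uniform error above $\eta/2$. This preserves Assumption 2 and independence from that fold, and it alters $\hat\pi$ with vanishing probability. Now $|\delta_w|\le1$ and $|\theta_w|\le1$.

Fix a fold and condition on its estimates. The first two terms of (4) have mean zero given $X_i$. Hence, with $L_2(P_X)$ norms,
$$\big|\mathbb E[(\hat\Gamma-\Gamma)\pi(X)]\big|\le\sum_w\|\delta_w\|\,\|\theta_w\|,\qquad \mathbb E(\hat\Gamma-\Gamma)^2\le C\sum_w\big(\|\delta_w\|^2+\|\theta_w\|^2\big).$$
Apply (3) in each fold, and remove the conditioning using Cauchy–Schwarz. This gives
$$\mathbb E\sup_\pi|\Xi(\pi)|\le C\big(\sqrt{nd}\,(r_\mu+r_e)+n\,r_\mu r_e\big). \tag{6}$$
The theorem follows from (5), (6) and Lemma 3. ∎

### 3.3 Improved Bounds via Log-Concavity

The bound (6) allows the maximizer to overfit the regression term as strongly as any policy could. To do better, we use the fact that this term is uncorrelated with $\Gamma_i$ given $X_i$. Zero correlation helps only if the probability of treating unit $i$ is nearly affine in its score.

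The next lemma supplies this near-linearity. Pinsker's inequality alone would approximate the probability by a constant, with error equal to the square root of a mutual information. Under log-concavity, an affine approximation removes the square root.

**Lemma 4.** *Let $U$ be a real random variable with a log-concave density, and let $J$ take finitely many values. Suppose that $\mathbb P[J=j\mid U]=f_j(U)$, where each $f_j$ is log-concave on $\mathbb R$ and $\sum_jf_j\le1$ everywhere. Then, for any numbers $s_j\in[-1,1]$, there is an affine function $\ell$ such that*
$$\mathbb E\Big|\sum_js_jf_j(U)-\ell(U)\Big|\le C\,I(U;J),$$
*where $I$ is mutual information and $C$ is universal.*

We apply this with $U$ the score of one unit and $J$ the selected labeling of its fold. The functions $f_j$ are log-concave because each labeling wins on a convex set of score vectors. The informations sum to $O(d\log n)$ over all units, whatever the geometry of $\Pi$.

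**Lemma 5.** *Suppose that Assumptions 1 and 3 hold, with the error bounds of Assumption 3 holding almost surely. Then, for large $n$, the shortfall of $\hat\pi$ satisfies*
$$\mathbb ET\le C\big(\sqrt{nd}\,(r_\mu^2+r_e)+n^{3/2}r_\mu^2r_e^2+r_\mu d\log n\big).$$

*Proof of Theorem 2.* Replace a fold's estimates by the truth whenever they violate the error bounds, and combine Lemmas 3 and 5. For the last claim, note that $\beta_\infty<1/2$, so the third term $(r_\mu\sqrt d)(d\log n/\sqrt n)$ vanishes. The other terms vanish by (2). ∎

## 4 A Lower Bound for Recovering the Oracle's Policy

We adopt the structure-agnostic viewpoint of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024). The learner receives nuisance estimates and knows their accuracy, but has no smoothness or sparsity to exploit.

Say that *agreement is impossible* at exponent $\beta$ under Assumption 2 (respectively, 3) if there are classes $\Pi_n$ with $\mathrm{VC}(\Pi_n)\le n^\beta$, and finite families $\mathcal P_n$ of distributions with a common covariate law, that have two properties.

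- Assumptions 1 and 2 (respectively, 1 and 3) hold uniformly over $\mathcal P_n$, with $\eta=1/4$, for the estimates $\hat\mu_w\equiv0$ and $\hat e_w\equiv1/2$.
- With the infimum taken over all learners, possibly randomized and not confined to $\Pi_n$,
$$\liminf_{n\to\infty}\ \inf_{\check\pi}\ \max_{P\in\mathcal P_n}\ P\big[H(\check\pi,\tilde\pi)\ge1/6\big]\ge1/2. \tag{7}$$

**Theorem 6.** *Let $0<\beta<1/2$, and let $\zeta_\mu,\zeta_e$ be as in (2).*

*(a) If $\beta>\beta_2$, agreement is impossible under Assumption 2.*

*(b) If $\beta>\min\{\zeta_\mu,\ 2(\zeta_\mu+\zeta_e-1)\}$, agreement is impossible under Assumption 3.*

*(c) If $\beta>\zeta_e/2$, there are distributions and estimates satisfying Assumptions 1 and 3, and classes of dimension at most $n^\beta$, for which $\liminf_n\mathbb P[H(\hat\pi,\tilde\pi)\ge1/6]\ge1/2$.*

Both $\beta_2$ and $\beta_\infty$ are below $1/2$, so the thresholds in Theorems 1 and 2 are exact. Moreover, under Assumption 2, double machine learning recovers the oracle's policy at every exponent at which any method can.

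The proof hides nuisance errors behind rapidly varying random signs, as in Robins et al. (2009). It pairs them with policy classes that behave like the random energy model of Derrida (1981), whose maximizer is sensitive to small perturbations (see Chatterjee, 2014).

## 5 Discussion

Oracle regret and oracle decisions are separate properties. When $\zeta_\mu=\zeta_e=1/2$, the first holds for every $\beta<1/2$, whereas the second can fail for every $\beta>0$. This failure is a worst-case statement. Our examples have very many features and average effects that are zero or small, so that many different policies are nearly optimal.

The difficulty comes from insisting on an exact, deterministic maximizer. If fractional assignments are allowed, one can maximize
$$\sum_i\hat\Gamma_i\,p(X_i)-n^{-1/2}\sum_ip(X_i)^2$$
over the convex hull of $\Pi$, giving up at most $n^{-1/2}$ in estimated value. By strong concavity, the solution $\hat p$ and its oracle counterpart $\tilde p$ satisfy
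$$\frac1n\sum_i(\hat p-\tilde p)^2(X_i)\le n^{-1/2}\sup_\pi|\Xi(\pi)|.$$
By (6), this vanishes in probability whenever $\beta\le\min\{\zeta_\mu,\zeta_e\}$.

Two questions remain open. We do not know whether Theorem 2 extends to discrete outcomes. We also do not know whether a different learner, perhaps one that recalibrates the propensity score, can relax the condition $\zeta_e\ge2\beta$ under Assumption 3.

## 6 Proofs

### 6.1 Proof of Lemma 3

Write $H=H(\check\pi,\tilde\pi)$ and $\Delta=\sup_\pi|S(\pi)/n-Q(\pi)|$. By (3), $\mathbb E\Delta\le C\sqrt{d/n}$.

Fix $1\le m\le n$, draw $m$ further observations, and let $S'$ be the oracle objective on all $n+m$ of them. The function $S'/(n+m)$ is the average of the normalized objectives over all subsamples of size $n$. Hence $\mathbb E\max S'\le(1+m/n)\,\mathbb ES(\tilde\pi)$. Since $\mathbb ES'(\tilde\pi)=\mathbb ES(\tilde\pi)+m\,\mathbb EQ(\tilde\pi)$, we get
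$$\mathbb E[\max S'-S'(\tilde\pi)]\le m\,\mathbb E\Delta. \tag{8}$$

For $i>n$, let $D_i=\Gamma_i(\check\pi-\tilde\pi)(X_i)$, and let $D=\sum_{i>n}D_i$. The integrand in (8) is at least $(D-T)_+$, so $\mathbb ED_+\le\mathbb ET+m\,\mathbb E\Delta$.

Given the original sample and the two policies, the $D_i$ are independent with mean $q=Q(\check\pi)-Q(\tilde\pi)$, and $|q|\le T/n+2\Delta$. Let $R=\sum_{i>n}\sigma_iD_i$, with independent fair signs $\sigma_i$. By symmetrization,
$$\mathbb E|R|\le2\,\mathbb E|D-mq|+m\,\mathbb E|q|\le4\,\mathbb ED_++5m\,\mathbb E|q|\le C\big(\mathbb ET+m\sqrt{d/n}\big).$$

Under the same conditioning, Assumption 1 gives $\mathbb ER^2\ge c\,mH$ and $\mathbb ER^4\le C(m^2H^2+mH)$. When $mH\ge1$, Hölder's inequality then yields
$$\mathbb E|R|\ge(\mathbb ER^2)^{3/2}/(\mathbb ER^4)^{1/2}\ge c\sqrt{mH}.$$
Removing the conditioning,
$$\sqrt m\;\mathbb E\sqrt H\le C\big(1+\mathbb ET+m\sqrt{d/n}\big).$$
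Take $m=\lceil(1+\mathbb ET)\sqrt{n/d}\,\rceil$. If this exceeds $n$, then $(1+\mathbb ET)\sqrt{d/n}\ge1$ and the claim is trivial. ∎

### 6.2 Proof of Lemma 4

Standardize $U$ to have mean zero and variance one. There is a universal $c_0>0$ such that its density is at least $c_0$ on $[-c_0,c_0]$ and $\mathbb Ee^{c_0|U|}\le2$ (Lovász and Vempala, 2007, Section 5).

Discard values of $J$ with probability zero. Set $p_j=\mathbb P[J=j]$, $\rho_j=f_j/p_j$ and $\kappa_j=\mathbb E|\rho_j(U)-1|$. With $I=I(U;J)$, Pinsker's inequality gives $\sum_jp_j\kappa_j^2\le2I$. Call $j$ regular if $\kappa_j\le c_1$, where $c_1$ is a small universal constant. The other indices have total probability $p_*\le2I/c_1^2$.

Fix a regular $j$. Each of the intervals
$$[-c_0,-\tfrac34c_0],\quad[-\tfrac12c_0,-\tfrac14c_0],\quad[\tfrac14c_0,\tfrac12c_0],\quad[\tfrac34c_0,c_0]$$
contains a point where $|\rho_j-1|\le4\kappa_j/c_0^2\le1/2$, and hence where $|\log\rho_j|\le C\kappa_j$. Between the two inner points, the slopes of the concave function $\log\rho_j$ lie between the slopes of the two outer chords. Thus $\log\rho_j$ has a supporting line $b_0+b_1u$ at zero, with
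$$b_0=\log\rho_j(0),\qquad |b_0|+|b_1|\le C\kappa_j.$$

Let $R_j(u)=\rho_j(u)-1-b_0-b_1u$. Writing $z=b_0+b_1u$, we have $R_j(u)\le e^z-1-z\le z^2e^{|z|}$. For $c_1$ small, this gives $\mathbb E[R_j(U)_+]\le C\kappa_j^2$. Also $\mathbb ER_j(U)=-b_0$, and so
$$\mathbb E|R_j(U)|=2\,\mathbb E[R_j(U)_+]+b_0\le C\kappa_j^2+\rho_j(0)-1.$$
The terms $\rho_j(0)-1$ nearly cancel when summed, because
$$\sum_{j\text{ regular}}p_j\big(\rho_j(0)-1\big)=\sum_{j\text{ regular}}f_j(0)-(1-p_*)\le p_*.$$
Therefore $\sum_{j\text{ regular}}p_j\,\mathbb E|R_j(U)|\le CI$.

Take $\ell=\sum_{j\text{ regular}}s_jp_j(\rho_j-R_j)$, which is affine. The remaining indices add at most $p_*$ to the error. ∎

### 6.3 Proof of Lemma 5

**Separating the folds.** For a function $F$ on $\Pi$, define
$$\Psi(F)=\max_\pi(S+F)(\pi)-(S+F)(\tilde\pi).$$
This is convex in $F$. By (5), $\Psi(2\Xi)\ge-T+2T=T$.

Split $\Xi$ into $3K$ pieces, one for each fold and each term of (4). By convexity, it suffices to bound $\mathbb E\Psi(F)$ when $F$ is $6K$ times a single piece. Write $F(\pi)=\sum_iz_i\pi(X_i)$, where $i$ now ranges over one fold.

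Let $\mathcal F$ be generated by the other folds, this fold's nuisance estimates, and this fold's covariates. Let $\mathcal T$ be the set of labelings of the fold induced by $\Pi$. By Sauer's lemma, $|\mathcal T|\le(n+1)^d$. For $t\in\mathcal T$, let $c_t$ be the largest contribution of the other folds to $S(\pi)$ among policies with labeling $t$. Define
$$t(y)=\operatorname*{argmax}_{t\in\mathcal T}\{\langle y,t\rangle+c_t\}.$$
The maximizer is unique for Lebesgue-almost every $y$, and the set $A_t$ on which $t$ is the unique maximizer is convex. Since $\tilde\pi$ maximizes $S$, almost surely
$$\Psi(F)\le\langle z,\ t(\Gamma+z)-t(\Gamma)\rangle. \tag{9}$$

**The propensity term.** Here $z_i$ is centered given $X_i$ and the estimates. By (3),
$$\mathbb E\Psi(F)\le2\,\mathbb E\sup|F|\le Cr_e\sqrt{nd}.$$

**The product term.** Condition on $\mathcal F$ and on the fold's treatment vector $W$. Then $z$ is fixed, with $\|z\|_\infty\le Cr_\mu r_e$, and the $\Gamma_i$ are independent with bounded Fisher information.

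Shifting a density with Fisher information $\mathcal I$ by $u$ moves it by at most $u^2\mathcal I/4$ in squared Hellinger distance, and this squared distance is subadditive over products. So the laws of $\Gamma+z$ and $\Gamma$ are within $C\|z\|_2$ in total variation. By (9),
$$\mathbb E\Psi(F)\le C\,\mathbb E\big[\|z\|_1\|z\|_2\big]\le Cn^{3/2}r_\mu^2r_e^2.$$

**The regression term.** Here $z_i=a_i\nu_i$, where $\nu_i$ is $\mathcal F$-measurable and $|\nu_i|\le Cr_\mu$. Let $y=\Gamma+\chi z$ with $\chi\in\{0,1\}$. By (9), it is enough to show that
$$\big|\mathbb E\langle z,t(y)\rangle\big|\le C\big(r_\mu^2\sqrt{nd}+r_\mu d\log n\big). \tag{10}$$

Fix $i$, and condition on $\mathcal F$ and $W_{-i}$. We write $\mathbb E_i$ for the conditional expectation, and $\tau_i=\tau(X_i)$. The vector $y_{-i}$ has a log-concave density and is independent of $(W_i,y_i)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so each function
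$$f_t(u)=\mathbb P\big[(u,y_{-i})\in A_t\mid\mathcal F,W_{-i}\big]$$
is log-concave. Also $\sum_tf_t\le1$.

Let $G=\sum_tt_if_t$, so that $G(y_i)=\mathbb E_i[t_i(y)\mid W_i,y_i]$. Raising $y_i$ cannot lower $t_i(y)$, so $G$ is nondecreasing off a null set.

Let $I_w$ be the mutual information between $y_i$ and $t(y)$ given also $W_i=w$, and set $\bar I_i=\sum_we_w(X_i)I_w$. Lemma 4 and overlap give affine functions $\ell_w$ with
$$\mathbb E_i\big[\,|G-\ell_w|(y_i)\mid W_i=w\big]\le C\bar I_i.$$

Given $W_i=w$, the variable $y_i$ is log-concave, with mean $\tau_i+\chi w\nu_i/e_w(X_i)$ and variance in $[c,C]$. For large $n$, both conditional densities are therefore bounded below on a common interval $\mathcal J=[\tau_i-c,\tau_i+c]$. It follows that $\int_{\mathcal J}|\ell_{+1}-\ell_{-1}|\le C\bar I_i$, and hence that
$$|\ell_{+1}-\ell_{-1}|(u)\le C\bar I_i\,(1+|u-\tau_i|)\quad\text{for all }u.$$
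Thus $\ell_{+1}$ approximates $G$ to within $C\bar I_i$ under both conditional laws. Writing $b$ for its slope, and comparing the two conditional means of $y_i$, we obtain
$$\big|\mathbb E_i[a_it_i(y)]\big|=\big|\mathbb E_i[G(y_i)\mid W_i=1]-\mathbb E_i[G(y_i)\mid W_i=-1]\big|\le Cr_\mu|b|+C\bar I_i.$$

To bound the slope, we use the monotonicity of $G$:
$$\mathbb E_i[a_i\varepsilon_it_i(y)]=\mathbb E_i\operatorname{Cov}\big(y_i,G(y_i)\mid W_i\big)\ge c\iint_{\mathcal J^2}|u-u'|\,|G(u)-G(u')|\,du\,du'\ge c|b|-C\bar I_i.$$
Combining the last two displays gives
$$\big|\mathbb E_i[z_it_i(y)]\big|\le Cr_\mu^2\,\mathbb E_i[a_i\varepsilon_it_i(y)]+Cr_\mu\bar I_i.$$

Now sum over $i$ and take expectations. By (3), $\mathbb E\sum_ia_i\varepsilon_it_i(y)\le C\sqrt{nd}$. Given $\mathcal F$ and $W$, the $y_i$ are independent, so
$$\sum_iI\big(y_i;t(y)\big)\le I\big(y;t(y)\big)\le\log|\mathcal T|.$$
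Hence $\sum_i\mathbb E\bar I_i\le d\log(n+1)$, and (10) follows. ∎

### 6.4 Proof of Theorem 6

Set $d=n^\beta$ and $N=\lceil e^{d/10}\rceil$, and let $\alpha>0$ be a sufficiently small constant. For large $n$, every class below has at most $2^d$ members, and so has dimension at most $d$. We first locate the maximum over a pool of independent features.

**Lemma 7.** *Let $B_{ij}$ be independent signs with common mean $m\in[-\frac12,\frac12]$. Let $v$ be a unit vector with $\|v\|_\infty\le n^{-1/2}\log n$ and $|m\sum_iv_i^3|\le n^{-1}\log n$. Suppose that $d/10\le\log M\le d$. Then, for large $n$, with probability at least $1-2/n$,*
$$\Big|\max_{j\le M}\sum_iv_iB_{ij}-m\sum_iv_i-\sqrt{2(1-m^2)\log M}\,\Big|\le\frac{C\log n}{\sqrt d}.$$

*Proof.* Let $\psi$ be the cumulant generating function of $Z=\sum_iv_i(B_{i1}-m)/\sqrt{1-m^2}$. We have $|\psi'''(0)|\le Cn^{-1}\log n$ and $|\psi''''|\le C\sum_iv_i^4\le Cn^{-1}\log^2n$. Because $\beta<1/2$, uniformly over $0\le x\le2\sqrt d$,
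$$\psi''(x)=1+o(1/d),\qquad\psi'(x)=x+o(d^{-1/2}),\qquad\psi(x)=x^2/2+o(1).$$

Chernoff's bound gives $\mathbb P[Z\ge x]\le2e^{-x^2/2}$. After exponential tilting by $x$, the variable $Z$ is still a sum of independent terms, each of size $o(d^{-1/2})$. By the Berry–Esseen theorem, the interval $[x,x+d^{-1/2}]$ has tilted probability at least $cd^{-1/2}$. Undoing the tilt gives $\mathbb P[Z\ge x]\ge cd^{-1/2}e^{-x^2/2}$.

At $x=\sqrt{2\log M}\pm Cd^{-1/2}\log n$, the quantity $M\,\mathbb P[Z\ge x]$ is therefore at most $1/n$ and at least $n$, respectively. The claim follows by independence across $j$. ∎

**Two indistinguishable worlds.** Let $X=(U,V,B)$ have independent components, where $U$ and $V$ are uniform on $[0,1]$ and $B$ is a vector of independent sign-valued features. Policies will depend only on $(U,B)$.

We will specify a law for $(U,W,Y,\lambda^+,\lambda^-)$, independent of $(V,B)$, in which each $\lambda^h$ is a fair sign independent of $U$. Let $\lambda(v)$ be a sign-valued function that is constant on each of $n^3$ equal intervals. In *world* $h\in\{\pm1\}$, the pair $(W,Y)$ given $X$ follows its conditional law given $U$ and $\lambda^h=\lambda(V)$. Potential outcomes are drawn from the corresponding laws of $Y$ given $(X,W=w)$, independently of $W$ given $X$. The family $\mathcal P_n$ consists of all choices of $h$ and $\lambda(\cdot)$.

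Draw $\lambda(\cdot)$ uniformly at random. With probability at least $1-1/n$, the $V_i$ lie in distinct intervals, and the $\lambda(V_i)$ are then independent fair signs. Up to total variation $1/n$, we may thus realize both worlds on a single sample, whose observed part does not depend on $h$. The oracle of world $h$ uses the efficient scores $\Gamma_i^h$ for the covariates $(U_i,\lambda_i^h)$.

By the triangle inequality, (7) follows once we show that, with probability tending to one,
$$\text{every maximizer for }\Gamma^+\text{ is at distance at least }1/3\text{ from every maximizer for }\Gamma^-. \tag{11}$$

Let $W$ be a fair sign, and let $g$ be an independent variable that is either a fair sign or standard Gaussian. Depending on $U$, we use one of four recipes, with $\delta,\theta\to0$. Any $\lambda^h$ not specified is an independent fair sign.

- **(N)** Let $2Y=g$. Then $\Gamma^\pm=Wg$.
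- **(O$_h$)** Let $2Y=g+\delta\lambda^{-h}$. Then $\Gamma^{-h}=Wg$ and $\Gamma^h=Wg+\delta W\lambda^{-h}$. In both worlds, $|\mu_w|\le\delta$ and $e_w=1/2$.
- **(P$_h$)** Let $2Y=g$ and $\lambda^h=W\kappa$, where $\kappa$ is an independent sign with mean $\delta$. Then $\Gamma^{-h}=Wg$ and $\Gamma^h=Wg/(1+\delta\kappa)$. In both worlds, $\mu_w=0$ and $|e_w-1/2|\le\delta$.
- **(B)** Let $\lambda^\pm=W\kappa^\pm$, where $\kappa^\pm$ are independent signs with mean $\theta$, and let $2Y=g+\delta(\lambda^--\lambda^+)$. In world $h$, we have $2e_w=1+w\theta\lambda^h$ and $2\mu_w=h\delta(w\theta-\lambda^h)$. Hence
$$\Gamma^h=h\delta\theta+\frac{Wg+h\delta(\kappa^{-h}-\theta)}{1+\theta\kappa^h}.$$

Under (B), this formula gives
$$\mathbb E\Gamma^h=h\delta\theta,\qquad \mathbb E(\Gamma^h-Wg)^2=O(\delta^2+\theta^2),\qquad \mathbb E(\Gamma^h)^3=O(\delta\theta). \tag{12}$$

Assumption 1 holds in all cases. When $g$ is Gaussian, $2\varepsilon$ is conditionally a standard Gaussian plus an independent variable with range at most $2\delta$. Its log-density has second derivative at most $-1+\delta^2$, and its Fisher information is at most one. So the noise condition of Assumption 3 also holds.

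The scores are independent of $B$, which lets us apply Lemma 7 conditionally on them and on the $U_i$. Features are fair signs except in the last construction.

**Part (a).** Let $g$ be a fair sign, let $A=[0,p]$ with $p\le1/d$, and use (N) when $U\notin A$. The class consists of two families, indexed by $h$. Outside $A$, a policy of family $h$ equals one of $N$ features reserved for that family. Inside $A$, it follows any rule from a set $\mathcal G_h$.

Policies from different families are at distance at least $(1-p)/2$. By Lemma 7, the best contributions of the two families from outside $A$ differ by $O_P(\sqrt{n/d}\,\log n)$. Let $\Delta_h$ be the best contribution from inside $A$ over $\mathcal G_h$, minus that over $\mathcal G_{-h}$, both computed with the scores $\Gamma^h$.

Replacing one unit changes $\Delta_h$ by $O(1)$, and only if the old or the new unit lies in $A$. The Efron–Stein inequality thus gives $\operatorname{Var}\Delta_h\le Cnp\le Cn/d$. So (11) holds if
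$$\mathbb E\Delta_h\ge n^\alpha\sqrt{n/d}\quad\text{for both }h\text{ and all large }n. \tag{13}$$

*Case 1: $\beta>\zeta/2$, where $\zeta$ is $\zeta_\mu$ or $\zeta_e$.* Set
$$r=\frac{n^{2\alpha}}d=o(n^{-\zeta/2}),\qquad\delta=\min\Big\{\frac1{\log n},\ r\sqrt{\frac nd}\Big\},\qquad L=\frac{nr^2}{d\delta^2}\ge1,\qquad k=\lfloor d/2\rfloor.$$
Let $A$ consist of halves $A_+$ and $A_-$, each made of $k$ cells of probability $L/n$. Then
$$p\le r^2/\delta^2=\max\{r^2\log^2n,\ d/n\}\le1/d.$$
On $A_h$, use (O$_h$) if $\zeta=\zeta_\mu$, and (P$_h$) otherwise. The mean-squared error of the affected nuisance is at most $Cp\delta^2\le Cr^2$, so Assumption 2 holds. Let $\mathcal G_h$ consist of the rules that give an arbitrary sign to each cell of $A_h$ and equal $-1$ on $A_{-h}$.

On $A_h$, write $\Gamma_i^h=W_ig_i+\delta\omega_i$. Under either recipe, given $W_ig_i$, the variable $\omega_i$ is centered, is bounded by $2$, and has variance at least one. Let $\Sigma$ and $\Omega$ be the sums of $W_ig_i$ and of $\omega_i$ over one cell. Since all scores are centered,
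$$\mathbb E\Delta_h=k\,\mathbb E\big[\,|\Sigma+\delta\Omega|-|\Sigma|\,\big].$$

Condition on the cell containing $l$ units, and on their values of $W_ig_i$. The conditional mean of the bracket is nonnegative by Jensen's inequality. It is also at least $\delta\,\mathbb E|\Omega|-2|\Sigma|\ge c\delta\sqrt l-2|\Sigma|$.

For even $l\ge2$, the simple random walk $\Sigma$ satisfies $\mathbb P[|\Sigma|\le c\delta\sqrt l/4]\ge c'\max\{\delta,l^{-1/2}\}$. The cell count is binomial with mean $L\ge1$, so it is even and at least $L$ with probability bounded away from zero. Finally, either $\delta=1/\log n$ or $L=1$. Hence
$$\mathbb E\Delta_h\ge c\,d\,\delta\max\{\delta\sqrt L,\,1\}\ge\frac{c\,d\,\delta\sqrt L}{\log n}=\frac{c\,n^{2\alpha}}{\log n}\sqrt{\frac nd},$$
which gives (13).

*Case 2: $\zeta_\mu+\zeta_e-1<\beta\le\min\{\zeta_\mu,\zeta_e\}/2$.* Take $p=1/d$, and use (B) on $A$ with
$$\delta=\sqrt d\;n^{-\zeta_\mu/2-\alpha},\qquad\theta=\sqrt d\;n^{-\zeta_e/2-\alpha}.$$
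Both tend to zero, and Assumption 2 holds. Let $\mathcal G_h$ contain only the constant rule $h$. By (12),
$$\mathbb E\Delta_h=2np\,\delta\theta=2n^{1-(\zeta_\mu+\zeta_e)/2-2\alpha},$$
which gives (13) for small $\alpha$.

**Part (b) when $\beta>\zeta_\mu$, and part (c).** Split $[0,1]$ into halves $A_+$ and $A_-$. A policy of family $h$ equals one of $N^4$ features on $A_h$, and one of $N$ features on $A_{-h}$. The four pools are disjoint, so policies from different families are at distance $1/2$.

Consider independent and identically distributed scores, independent of $B$, that are uniformly sub-Gaussian and have second moments bounded below on each half. Let $L_\pm$ be their Euclidean norms over the units in $A_\pm$. By Lemma 7, the maximum over family $h$ is
$$\sqrt{2\log N}\,(2L_h+L_{-h})+O_P\big(\sqrt{n/d}\,\log n\big).$$
Suppose that the second moment on $A_h$ exceeds that on $A_{-h}$ by at least $cn^\alpha/d$. Then $L_h-L_{-h}\ge cn^{\alpha+1/2}/d-O_P(1)$. Since $d\le\sqrt n$, family $h$ wins with probability tending to one.

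For (b), take $g$ Gaussian and use (O$_h$) on $A_h$, with $\delta^2=n^\alpha/d=o(n^{-\zeta_\mu})$. In world $h$, the second moments are $1+\delta^2$ on $A_h$ and $1$ on $A_{-h}$. This proves (11).

For (c), let $e_{+1}\equiv2/3$, and let $Y$ be standard Gaussian and independent of $(X,W)$. For each $h$, consider the estimates
$$\hat\mu_w=0,\qquad \hat e_{+1}=1-\hat e_{-1}=2/3+(n^\alpha/d)\,\mathbf 1\{U\in A_h\}.$$
These satisfy Assumption 3 because $\beta>\zeta_e/2$. Where $\hat e_{+1}=q$, the estimated score has second moment $\frac23q^{-2}+\frac13(1-q)^{-2}$, whose derivative at $q=2/3$ is positive. The two choices of $h$ therefore lead to different families with probability tending to one. For one of them, $H(\hat\pi,\tilde\pi)\ge1/4$ with probability at least $1/2-o(1)$.

**Part (b) when $\beta>2(\zeta_\mu+\zeta_e-1)$.** Take $g$ Gaussian and use (B) everywhere. With $\alpha<\beta/4$, choose
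$$\delta\theta=n^{\alpha-1/2}d^{-1/4},\qquad\delta=o(n^{-\zeta_\mu/2}),\qquad\theta=o(n^{-\zeta_e/2}),\qquad\delta,\theta\le d^{-1/4}.$$
This is possible for small $\alpha$, because $\max\{\zeta_\mu/2,\beta/4\}+\max\{\zeta_e/2,\beta/4\}<1/2+\beta/4$.

For each multiple $m$ of $1/d$ in $[-\frac12,\frac12]$, create a pool of
$$M_m=\Big\lceil\exp\Big\{\frac{(\sqrt d/2-m^2\log n)^2}{2(1-m^2)}\Big\}\Big\rceil$$
features with mean $m$. For large $n$, we have $d/10\le\log M_m\le d/5$. Each policy equals a single feature.

Let $v^h=\Gamma^h/\|\Gamma^h\|_2$ and $Z^h=\sum_iv_i^h$. By (12), we have $\sum_i(v_i^h)^3=O_P(1/n)$ and
$$Z^h=n^{-1/2}\sum_iW_ig_i+h\,n^\alpha d^{-1/4}+O_P(d^{-1/4}). \tag{14}$$
Also $\|v^h\|_\infty=O_P(\sqrt{\log n/n})$.

Apply Lemma 7, with a union bound over the at most $d+1$ pools. With probability tending to one, the largest normalized score sum in pool $m$ is, uniformly in $m$,
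$$\sqrt d/2+mZ^h-m^2\log n+O\big(d^{-1/2}\log n\big).$$
Completing the square, any winning pool in world $h$ has mean
$$m^h=\frac{Z^h}{2\log n}+O_P(d^{-1/4}).$$
By (14), $m^+-m^-=d^{-1/4}\big(n^\alpha/\log n+O_P(1)\big)$, which is positive with probability tending to one. The two oracles then use independent features, and these disagree with probability $(1-m^+m^-)/2\ge3/8$. This proves (11). ∎
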